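# A complete criterion for the sign of adjustment bias on signed directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Summary.** A necessary and sufficient graphical condition is given for covariate adjustment to be biased in a known direction in every non-parametric model on a signed causal directed acyclic graph. The adjustment set is arbitrary and may contain proxies, colliders and consequences of the treatment. If some variables are known to be binary, a weaker condition suffices. This weaker condition is also necessary in the setting of the bias theorem of VanderWeele and Robins, and so determines the exact range of validity of that theorem. The proofs rest on a new inequality for conditional covariances. The criterion can be checked in polynomial time, but deciding whether some set of measured variables satisfies it is NP-complete.

*Keywords:* Association; Bias; Confounding; Covariate adjustment; Directed acyclic graphs; Monotonic effects.

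## 1. Introduction

The graphical theory of unbiased covariate adjustment is well developed. The back-door criterion is sufficient (Pearl, 1995), the adjustment criterion is necessary and sufficient (Shpitser et al., 2010), and a set satisfying the latter can be found efficiently (van der Zander et al., 2019). When no such set has been measured, it is still useful to know the direction of the bias. Let $A\in\{0,1\}$ be a treatment, $Y$ an outcome with counterfactuals $Y_0,Y_1$, and $X$ a set of other variables. Put

$$S_a=\int E(Y\mid A=a,X=x)\,dF_X(x).$$

We ask when qualitative knowledge guarantees that

$$S_1\ge E(Y_1)\qquad\text{and}\qquad S_0\le E(Y_0).\tag{1}$$

VanderWeele and Robins (2010) express such knowledge by signs on the edges of a graph, building on Wellman (1990). We refer throughout to the manuscript version of their paper. Its Theorem 5 asserts (1) when $X$ contains no descendant of $A$, conditioning on $X$ opens no back-door path, and all unblocked back-door paths are positive. Related sufficient conditions appear in VanderWeele (2008), VanderWeele et al. (2008) and Jiang et al. (2014). There are also results for particular graphs with a proxy (Ogburn and VanderWeele, 2012; Peña, 2020; Zhang and Lee, 2024) or a collider (Nguyen et al., 2019). General rules for propagating signs were proposed by Druzdzel and Henrion (1993), but Carter (2022) showed that they are unsound for non-binary variables. To our knowledge, the graphs and sets for which the signs imply (1) in all non-parametric models have not been characterized. This paper gives such a characterization.

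We first fix terminology. A *signed graph* is a directed acyclic graph in which some edges are marked positive or negative. Each node has a prescribed range, a closed subset of the real line with at least two points. A node is *binary* if its range has exactly two points. If nothing is known about a range, it is taken to be the whole line.

A *model* gives each node an equation $V=f_V(pa_V,\epsilon_V)$, with independent errors. For every $v$, the probability $pr\{f_V(pa_V,\epsilon_V)\ge v\}$ must be non-decreasing in each parent whose edge is positive and non-increasing in each parent whose edge is negative. These are the *weak monotonic effects* of VanderWeele and Robins. The model has *monotonic effects* if $f_V$ itself is monotone in this way for every $\epsilon_V$. We assume that each member of $X$ has a conditional density given its parents, with respect to a fixed $\sigma$-finite measure. When discussing (1) we also assume that $0<pr(A=1\mid X)<1$ and that the expectations converge absolutely.

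The nodes of a path are distinct. Its sign is the product of the signs of its edges, and is undefined if an edge has no sign. A *collider* is a node at which two arrowheads of the path meet. A *trek* is a path with no collider, and its *source* is its one node that receives no arrowhead. A *back-door* path from $A$ starts with an edge into $A$.

The following example shows that the signs of paths do not settle the question, even when conditioning opens none of them.

*Example 1.* Take the trek $A\leftarrow U\to V\to Y$ and the edge $V\to X$, with all edges positive. Let $U$ be a fair coin. Let $V=2$ with probability $1/2$ and $V=U$ otherwise, and put

$$pr(A=1\mid U)=\tfrac14+\tfrac12U,\qquad Y=1(V=2),\qquad X=1(V\ge1).$$

Then $Y=0$ when $X=0$. Moreover $pr(X=1)=3/4$, $E(Y\mid A=1,X=1)=4/7$ and $E(Y\mid A=0,X=1)=4/5$. Hence

$$S_1=\tfrac37<\tfrac12=E(Y_1),\qquad S_0=\tfrac35>\tfrac12=E(Y_0).$$

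The hypotheses of Theorem 5 of the manuscript hold, so that statement needs a further condition. Corollary 2 below gives the exact one.

Section 2 introduces the graphical notions that explain this example. Section 3 treats conditional covariances, and section 4 contains the main theorem. Computation is considered in section 5, and section 6 describes what remains open. The proofs are in the Appendix.

## 2. Taps and safe paths

In Example 1 the variable $X$ is not on the confounding path, but it draws information from the middle of that path.

*Definition 1 (Tap).* A *tap* of a node is a directed path from it, possibly of length zero, whose last node is its only node in $X$. A node is *tapped* on a path if it has a tap that meets the path nowhere else.

*Definition 2 (Safe Path).* A path is *safe* if it is a positive trek on which every tapped node other than the source is binary.

*Remark 1.* Conditioning on a descendant of $V$ reweights the levels of $V$. Reweighting preserves stochastic order on two levels, but can reverse it on three. At the source of a trek there is no incoming effect to reverse. No signs are required on the edges of a tap.

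*Definition 3 (Open Paths).* A path is *open* if none of its non-colliders is in $X$ and each of its colliders has a tap. Let $L$ be the set of nodes that have a tap avoiding $A$, so that $X\subseteq L$ and $A\notin L$. A path between $A$ and $Y$ is *$A$-open* if it is open and all its colliders are in $L$.

Openness is the usual d-connection. For paths between $A$ and $Y$, the two notions agree when $X$ contains no descendant of $A$. The next lemma reduces the construction of counterexamples to trees, a device familiar from the completeness of d-separation (Geiger and Pearl, 1990).

*Lemma 1.* Suppose that some $A$-open path contains an edge pointing into a node of $L$. Then there is either

(i) a trek between $A$ and $Y$ that avoids $X$ and has a tapped node in $L$ other than its source; or

(ii) an $A$-open path with at least one collider, whose colliders have pairwise disjoint taps that meet the path nowhere else.

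## 3. Conditional covariance and monotonic effects

*Theorem 1.* Let $V$ and $W$ be distinct nodes outside $X$. If every open path between them is safe, then in every model

$$\mathrm{cov}\{f(V,W),g(V,W)\mid X\}\ge0$$

almost surely, for all bounded non-decreasing $f$ and $g$.

For empty $X$ this is essentially Theorem 4 of VanderWeele and Robins (2010). The new content is that $X$ may contain descendants of nodes on the connecting paths.

*Remark 2.* The variables on those paths need not remain positively dependent after conditioning. Suppose that $U_1$ and $U_2$ are parents of both $V$ and a binary node $C$, that $C\to W$ and $C\to X$, and that all edges are positive. Theorem 1 applies, although $U_1$ and $U_2$ may be negatively correlated given $X$. The proof therefore cannot follow the causal order. It replaces parts of the graph by simpler ones, sometimes reversing their direction.

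## 4. Adjustment and monotonic effects

*Definition 4 (Signed Adjustment Criterion).* The set $X$ satisfies the *signed adjustment criterion* if

(a) no $A$-open path has a collider;

(b) every back-door trek from $A$ to $Y$ that avoids $X$ is safe;

(c) every directed path from $A$ to $Y$ that meets $X$ is negative;

(d) every directed path from $A$ to $Y$ that avoids $X$ also avoids $L$.

*Theorem 2.* Let $X$ be any set of nodes other than $A$ and $Y$.

(i) If $X$ satisfies the criterion, then (1) holds in every model.

(ii) Suppose that (b) or (c) fails, or else that the criterion fails and no node of $L$ is binary. Then there is a model with monotonic effects, in which each variable takes at most three values, such that $S_1<E(Y_1)$ and $S_0>E(Y_0)$.

Bias in the opposite direction is handled by negating $Y$. When the ranges other than that of $A$ are unrestricted, the theorem is an equivalence for every graph and every $X$. Lemma 1 then gives the criterion a simpler form.

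*Corollary 1.* Suppose that no node of $L$ is binary. Each of the inequalities

$$S_1\ge E(Y_1),\qquad S_0\le E(Y_0),\qquad S_1-S_0\ge E(Y_1-Y_0)$$

holds in all models if and only if no $A$-open path has an edge pointing into $L$, every back-door trek from $A$ to $Y$ avoiding $X$ is positive, and every directed path from $A$ to $Y$ meeting $X$ is negative.

Suppose next that $X$ contains no descendant of $A$ and opens no back-door path. Then (a), (c) and (d) hold automatically, and we obtain an equivalence for every assignment of ranges.

*Corollary 2.* In this setting, (1) holds in all models if and only if every open back-door path from $A$ to $Y$ is safe.

If $X$ also contains all of its own ancestors, no node on such a path is tapped, and the rule of VanderWeele and Robins stands as they state it. Both corollaries are unchanged if only models with monotonic effects are allowed. The stronger, individual-level assumption thus determines the sign in no additional case.

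*Remark 3.* If no edge has a sign, the criterion is unchanged by negating $Y$. It then characterizes the absence of bias, and so recovers the adjustment criterion of Shpitser et al. (2010) for a single binary treatment.

*Example 2.* In the asthma example of VanderWeele and Robins (2010), write $U$ for pollution, $V$ for bronchial reactivity, $Z$ for sex, $A$ for antihistamine use and $Y$ for asthma. The edges $U\to V$, $U\to A$, $V\to A$ and $V\to Y$ are positive. The edges $Z\to V$, $Z\to Y$ and $A\to Y$ have no sign. Suppose that we also have error-prone measurements $U\to U^*$ and $V\to V^*$.

Adjustment for $\{Z,U^*\}$ always satisfies (1), whatever the error mechanism. Adjustment for $\{Z,V^*\}$ always satisfies (1) if and only if $V$ is binary, because $V$ is tapped on $A\leftarrow U\to V\to Y$. These guarantees persist if a negative path $A\to M\to Y$ is added and the mediator $M$ is also adjusted for.

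The restriction on ranges in Theorem 2(ii) cannot simply be deleted.

*Example 3.* Consider $A\leftarrow U\to M\leftarrow U'\to Y$, with the last edge negative and the others positive. Let $X=\{M\}$ with $M\in\{0,1\}$. Condition (a) fails. Since $A$ and $Y$ are independent and $Y_a=Y$,

$$S_a-E(Y_a)=\{pr(M=1)-pr(M=1\mid A=a)\}\{E(Y\mid A=a,M=1)-E(Y\mid A=a,M=0)\}.$$

The first factor is non-positive for $a=1$ and non-negative for $a=0$. Given $A$, the variable $U'$ is still independent of $U$, and it moves $M$ and $Y$ in opposite directions. The second factor is therefore non-positive, and (1) holds. Nguyen et al. (2019) give related formulae for regression adjustment. If no node of $L$ is binary, Theorem 2 shows that the bias on this graph can have either sign.

## 5. Checking and choosing an adjustment set

*Theorem 3.* The signed adjustment criterion can be checked in polynomial time. Given a signed graph and a set of measured covariates, it is NP-complete to decide whether some subset of them satisfies the criterion, even when $A$ is the only binary node.

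By Corollary 1, the hardness belongs to property (1) itself and not merely to our description of it. For unbiased adjustment the corresponding problem is polynomial (van der Zander et al., 2019).

## 6. Discussion

Theorem 2 determines when a signed graph fixes the direction of adjustment bias if ranges are unrestricted. It does so for all prescribed ranges when $X$ contains no descendant of the treatment and opens no back-door path. In practice, it shows that adjusting for a proxy of a non-binary intermediate confounder can destroy a guarantee that held before the proxy was used.

One case is not settled here: (b) and (c) hold, (a) or (d) fails, and some node of $L$ is known to be binary. Example 3 shows that a criterion for this case must admit certain paths with colliders.

## Appendix A

### A.1. Proof of lemma 1

Consider $A$-open paths having an edge into $L$, together with a tap avoiding $A$ for each collider. Choose one with the fewest colliders and, subject to this, the least total length of taps.

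If it is a trek, take the topologically last of its non-source nodes in $L$, and a tap of that node avoiding $A$. Any other node of the trek on this tap would be a later non-source node in $L$. This gives (i).

Otherwise, suppose that the tap of a collider $C$ returns to the path, first at $W$. Replace the section between $C$ and $W$ by that part of the tap. The new path is $A$-open and retains an edge into $C$, which is no longer a collider. Only $W$ can have become a collider, and in that case the rest of the tap of $C$ is a shorter tap for it. This contradicts our choice.

If the taps of two colliders $C$ and $C'$ meet, let $W$ be the first common node on the tap of $C$. Replacing the section between $C$ and $C'$ by $C\to\cdots\to W\leftarrow\cdots\leftarrow C'$ reduces the number of colliders, again a contradiction. This gives (ii).

### A.2. A lemma on weighted networks

Vectors are ordered coordinatewise, and all functions are measurable. A conditional law is *stochastically increasing* if the conditional mean of every bounded non-decreasing function is non-decreasing. We use three classical results.

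* Two laws on $\mathbb R^d$ are stochastically ordered if and only if they have an ordered coupling (Strassen, 1965). Hence stochastically increasing laws are closed under composition and independent products, and test functions need only be monotone on the possible values.
* Bounded non-decreasing functions of independent real random variables have non-negative covariance (Esary et al., 1967, Theorem 2.1).
* Two vertex sets are joined by two disjoint paths unless one vertex meets all paths between them. Similarly, a vertex $w$ is joined to a set by two paths sharing only $w$, unless one other vertex meets all paths from $w$ to the set (Menger, 1927).

A *network* is a finite directed acyclic graph, with parallel edges allowed, whose nodes are *variables* and *weights*. A weight has no children and is a positive function of its parents, bounded above and away from zero. Parentless weights are discarded. Each edge between variables has a sign, and carries the value of its parent multiplied by that sign. Each variable has a conditional law that is stochastically increasing in the values carried into it. The law of the network is the product of the conditional laws and the weights, normalized.

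A variable may also have *exits*. An exit is an outgoing half-edge with a sign and a colour, and it carries the signed value of its variable. The *output* $O_c$ is the vector carried by the exits of colour $c$. A *link* is a path, possibly with a single node, that begins and ends with exits of different colours. Its sign includes those of the two exits. Taps, open links and safe links are defined as before, with the weights in place of $X$. The network is *admissible* if every open link is safe.

Call the outputs *coupled* if their joint law can be generated as follows. Draw a finite vector $\xi$ of independent real variables. Then draw the $O_c$ independently given $\xi$, each from a law that is stochastically increasing in $\xi$. By the result of Esary et al., coupled outputs satisfy

$$\mathrm{cov}\{\phi(O_c),\psi(O_d)\}\ge0\qquad(c\ne d)\tag{2}$$

for bounded non-decreasing $\phi$ and $\psi$. Two further facts will be used.

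(F1) Outputs remain coupled if each is passed independently through a stochastically increasing conditional law.

(F2) A scalar output can be taken to be a non-decreasing function of $\xi$. To do so, generate it by its conditional quantile function and append the uniform variable used to $\xi$.

*Lemma 2.* The outputs of an admissible network are coupled.

*Proof.* We use lexicographic induction on the numbers of variables, edges and exits. With at most one colour there is nothing to prove.

*Step 1: components.* If the network is disconnected, apply induction to its independent components and concatenate their vectors $\xi$.

*Step 2: repeated exits.* If two exits at one variable have the same colour and sign, one can be deleted. Suppose that a variable has exits of at least two colours. The links consisting of that variable alone are positive, so all its exits have the same sign. Replace them by one exit of that sign and a new colour.

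The result is admissible, since on any link the new exit can be replaced by an old one whose colour differs from that at the other end. By induction and (F2), the value carried is a non-decreasing function of $\xi$. It may therefore be restored to all the original outputs.

*Step 3: childless variables.* The exits at each variable now have one colour. Suppose that a variable $v$ has no children, and delete it. For each edge into $v$ and each exit of $v$, give the parent an exit of that colour with the product of the two signs.

Each open link of the new network is, or extends through $v$ to, an open link of the old one. Its sign, source and taps are preserved, so the new network is admissible. The values carried by the exits of $v$ are stochastically increasing in those carried by the new exits. This is also true if $v$ had exits of both signs, since comparable values on the new exits then have identical parent values. Apply induction and (F1).

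We may now assume that the network is connected, that it has at least two colours, and that every variable has a child. Every node then has a tap, so *every link is safe*. Every exit is on a link. Hence no variable has exits of both signs, and each variable has at most one exit.

The *branches* of a node $b$ are the connected components left when it is deleted. A branch is *upper* if it contains a parent of $b$, and *lower* otherwise. It is *coloured* if it contains an exit. We need one observation.

(E) If $b$ is on a link $\tau$, then every edge joining $b$ to a coloured branch $Q$ lies on a link contained in $\tau\cup Q$.

Indeed, follow that edge and continue within $Q$ towards an exit. If $\tau$ is met, use this route in place of the section of $\tau$ between $b$ and the first meeting point. Otherwise join the route to a half of $\tau$ that ends in a different colour.

*Step 4: reversal at a binary variable.* Suppose that $b$ is binary, and that the union $U$ of its upper branches has at least one exit and has only exits of colour $m$. There is a path $\rho$ from $b$, avoiding $U$, to an exit of another colour. It leaves $b$ by an outgoing edge or exit. Negating $b$ if necessary, assume that $\rho$ is positive. Every path from $b$ to an exit in $U$ forms a link with $\rho$, and so is positive.

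Label the levels of $b$ by $0<1$. Let $O$ be the vector carried by the exits in $U$, and let $\phi$ be bounded and non-decreasing. Let $P_j$ be the law of the network on $U$ obtained by giving the constant $j$ to the children of $b$, and let $E_j$ denote its expectation. Write $q$ for the probability that $b=1$ given its parents. In the full network, the law of $U$ given $b=1$ is $P_1$ reweighted by $q$. Given $b=0$ it is $P_0$ reweighted by $1-q$. If $b=j$ has probability zero, use $P_j$ as the conditional law. We claim that

$$E\{\phi(O)\mid b=1\}\ge E_1\phi(O)\ge E_0\phi(O)\ge E\{\phi(O)\mid b=0\}.\tag{3}$$

For the outer inequalities, take the network defining $P_j$ and turn the edges into $b$ into exits of a new colour. Its links extend through $b$ and $\rho$ to original links with the same sign and source. It is therefore admissible, and it has fewer variables. By (2), $\phi(O)$ and $q$ have non-negative covariance under $P_j$, as required.

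For the middle inequality, keep $U$ and $b$, delete the edges into $b$, and make $b$ a fair coin whose only exit is positive and of a new colour. Extension by $\rho$ again shows admissibility. This network has no more variables than the original and has fewer edges. Thus (2) gives $E_1\phi(O)\ge E_0\phi(O)$.

Now delete $U$. Make $b$ parentless, with the law obtained by integrating its conditional law against the factors belonging to $U$ and normalizing. Give $b$ an additional positive exit of colour $m$. The remaining variables keep their joint law. A link using the new exit extends into $U$ to an original link, so the smaller network is admissible. In the original network, $U$ is independent of the rest given $b$, and $O$ is stochastically increasing in $b$ by (3). Apply induction and (F1).

*Step 5: removal of a lower branch.* Suppose that a variable $k$ has a lower branch $P$ with exactly one exit, of colour $m$, and that $k$ is on a link $\tau$ avoiding $P$. Some half $\rho$ of $\tau$ ends in a colour other than $m$. Negating $k$ if necessary, assume that $\rho$ is positive. Joining with $\rho$ shows that every path from $k$ to the exit of $P$ is directed and positive.

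Consider the network on $P\cup\{k\}$ in which $k$ is parentless, is uniform on any two chosen levels, and has a single exit, positive and of a new colour. Extension by $\rho$ shows that it is admissible. It has fewer variables, since $\tau$ has a variable other than $k$. By (2), the output of $P$ is stochastically increasing in $k$.

In the original network, replace $P$ by a positive exit of colour $m$ at $k$ and a weight with sole parent $k$. The weight is the integral of the factors belonging to $P$. The remaining variables keep their joint law. Every new link is, or extends into $P$ to, an original link, and so is a positive trek. Let $z$ be a tapped non-source node on a new link.

* If $z=k$, then $k$ has a parent in a coloured branch. By (E), $k$ is a non-source node of an original link avoiding $P$. It is tapped on that link through $P$, and so is binary.
* If $z\ne k$ and the link contains $k$, the tap avoids $k$. It is then also a tap for the corresponding original link, so $z$ is binary.
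* If the link avoids $k$, it is an original link avoiding $P$. A tap ending at the new weight can be continued into $P$ instead, so again $z$ is binary.

The smaller network is thus admissible. Since $P$ is independent of the rest given $k$, induction and (F1) apply.

*Step 6: one of the last two steps is available.* Suppose that neither is. Let $R$ be the set of nodes on links, and call $v\in R$ *final* if it has no child in $R$.

On a link through a final $v$, one of the two edges at $v$ is its exit and the other points into $v$. By (E), the children of $v$ lie in uncoloured branches. Thus $v$ is tapped on the link and is binary, and all its coloured branches are upper. Since Step 4 is unavailable, the exits other than that of $v$ have at least two colours.

Ignore directions, and add one terminal vertex for each colour, joined to the variables with exits of that colour. After deleting $v$, there cannot be two disjoint paths from its parents to the terminals, since they would give a link with a collider at $v$. So one vertex $w$ meets all such paths. It is not a terminal, because at least two colours can be reached. Hence the branch $P$ of $w$ containing $v$ has no exit except that of $v$. Among nodes $w\ne v$ with this last property, choose one with $P$ maximal.

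Then $w$ is on a link $\tau$ avoiding $P$. Otherwise, by Menger's theorem, some other vertex would separate $w$ from the terminals in the graph without $P$. Again it could not be a terminal. Its branch containing $v$ would contain $P\cup\{w\}$ and no further exit, contrary to maximality. Since Step 5 is unavailable, $P$ is an upper branch of $w$.

Make this construction for every final $v$, and take one for which $w$ is topologically last. Suppose that $w$ has a coloured lower branch $Q$. By (E), $w$ has a child in $R\cap Q$, and so has a directed path to a final node $v'\in Q$. Let $w'$ and $P'$ be the node and branch constructed for $v'$. We have $w'\ne w$, because $P'$ is upper and $Q$ is lower.

There are three paths from $w$ to distinct exits that share only $w$: one through $P$, and the two halves of $\tau$. One of them avoids both $w'$ and the exit of $v'$. Therefore $w\notin P'$. The directed path from $w$ to $v'$ must then contain $w'$, which contradicts the choice of $w$.

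All coloured branches of $w$ are therefore upper. There are at least two of them, namely $P$ and one visited by $\tau$. Exits in different upper branches have the same colour, since otherwise $w$ would be a collider on a link. Thus all exits in the branches have one colour, and $w$ has an exit of another. Choose a tap of $w$; apart from $w$ it lies in one branch. Another coloured upper branch supplies a link on which $w$ is a tapped non-source node. So $w$ is binary and Step 4 applies at $w$. This contradiction proves the lemma.

### A.3. Proof of theorem 1

Fix $x$. Substitute it in the conditional laws of the children of $X$, and delete the edges out of $X$. Turn each member of $X$ into a weight equal to its conditional density at the observed value. For almost every $x$, the normalized product is the conditional law given $X=x$.

Replace each unsigned edge between variables by two parallel edges of opposite signs. This imposes no restriction on the dependence on that parent. Give $V$ and $W$ positive exits of different colours. Open links correspond to open paths between $V$ and $W$, so they are safe.

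If the weights are bounded above and away from zero, Lemma 2 and (F2) represent $V$ and $W$ as non-decreasing functions of independent variables. The result of Esary et al. gives the inequality. In general, replace each weight $\ell$ by $\min(\ell,n)+\eta$, and let first $\eta\downarrow0$ and then $n\to\infty$. The product of the original weights has a finite positive integral, so the inequality passes to the limit.

### A.4. Proof of theorem 2(i)

Generate each variable by its conditional quantile function. This gives monotonic effects, and changes neither the joint law of the variables nor the laws of $Y_0$ and $Y_1$. By truncation it suffices to prove (1) for $h(Y)$, where $h$ is bounded and non-decreasing.

We split the treatment node, in the manner of Avin et al. (2005) and Richardson and Robins (2013). Delete the edges out of $A$. Give its former children outside $L$ the constant $a$. Give those in $L$ a new binary parent $B$, with the original signs. Write $Y_{a,b}$ and $X_b$ for the values when $B=b$. The latter does not depend on $a$, by the definition of $L$. We have $Y_{a,a}=Y_a$ and $X_A=X$.

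With $B$ fixed and removed from the graph, the open paths between $A$ and $Y$ are $A$-open back-door paths of the original graph. They are safe by (a) and (b). Theorem 1 gives

$$E\{h(Y_{a,b})\mid A=1,X_b=x\}\ge E\{h(Y_{a,b})\mid X_b=x\}\ge E\{h(Y_{a,b})\mid A=0,X_b=x\}.\tag{4}$$

Next let $B$ be an independent fair coin. An open path from $B$ to $Y$ cannot pass through the childless node $A$. It would thus give an $A$-open path of the original graph beginning with an edge from $A$ into $L$. By (a) this path is directed and avoids $X$, which contradicts (d). Hence $B$ and $Y$ are d-separated by $X$, and the middle term of (4) has a version that does not depend on $b$.

Take $b=1$ in the first inequality of (4) and $b=0$ in the second. Since $0<pr(A=1\mid X)<1$, we obtain almost surely

$$E\{h(Y_{a,A})\mid A=1,X\}\ge E\{h(Y_{a,A})\mid A=0,X\}.$$

The mean given $X$ alone lies between these two, and $Y_{a,A}=Y$ when $A=a$. Therefore

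$$E\{h(Y)\mid A=1,X\}\ge E\{h(Y_{1,A})\mid X\},\qquad E\{h(Y)\mid A=0,X\}\le E\{h(Y_{0,A})\mid X\}.\tag{5}$$

Every directed path from $B$ to $Y$ meets $L$, so by (d) and (c) it is negative. If $V$ is on such a path, all directed paths from $B$ to $V$ consequently have one sign $s(V)$. Induction in topological order shows that $s(V)V$ is non-decreasing in $b$. Thus $Y_{a,1}\le Y_{a,0}$, which gives $Y_{1,A}\ge Y_1$ and $Y_{0,A}\le Y_0$. Taking expectations in (5) finishes the proof.

### A.5. Proof of theorem 2(ii)

By Lemma 1, one of the four cases below occurs. Each supplies a tree consisting of a path between $A$ and $Y$ and possibly some taps. Make all nodes outside the tree constant, and let the others depend only on their parents in the tree.

Give unsigned edges of the tree signs, making the path positive in Case 2 and negative in the first part of Case 1. Then reverse the order of levels at suitable nodes other than $A$, so that all tree edges are positive. Label the two or three levels used at each node by $0,1,2$. The equations below are non-decreasing for each value of the errors, and they extend to unused parent levels as monotone step functions.

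Unless stated otherwise, a node with no parent in the tree is a fair coin, and any other node copies its parent. A *noisy copy* of a bit equals that bit with probability $1/2$, and otherwise equals an independent fair coin.

When the tree has no directed path from $A$ to $Y$, we have $Y_a=Y$, and so

$$S_1-E(Y_1)=E\left\{\frac{\mathrm{cov}(A,Y\mid X)}{pr(A=1\mid X)}\right\},\qquad S_0-E(Y_0)=-E\left\{\frac{\mathrm{cov}(A,Y\mid X)}{pr(A=0\mid X)}\right\}.\tag{6}$$

*Case 1: (b) fails.* If the trek is not positive, let $A$ be a noisy copy of its parent. Then $X$ is constant and, in the original order of $Y$, $\mathrm{cov}(A,Y)<0$. Apply (6).

Otherwise the trek is positive and has a tapped non-binary node $V$ other than its source $T$. Let $V=2$ with probability $1/2$, and let it copy its parent otherwise. Let its child on the trek, if there is one, be $1(V=2)$, and let the tap carry $Z=1(V\ge1)$. Finally replace $A$ by a noisy copy of the value so defined.

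Given $Z=0$, the outcome is constant. Given $Z=1$, the pair $(T,V)$ is uniform on $(0,2),(1,2),(1,1)$, so $\mathrm{cov}(A,Y\mid Z=1)<0$. Apply (6).

*Case 2: (c) fails.* Let the node after $A$ on the directed path be a noisy copy of $A$. Then $Y$ is a function of $X$, and $E(Y_0)<S_0=E(Y)=S_1<E(Y_1)$.

In the remaining cases no node of $L$ is binary. We produce strict bias in both directions, so it does not matter whether the order of $Y$ was reversed.

*Case 3: a directed path from $A$ to $Y$ avoids $X$ and has a tapped node $V\in L$.* Let $V=2$ with probability $\theta\in(0,1)$, and otherwise let it be a noisy copy of its parent. Let its child on the path, if there is one, be $1(V=2)$. Then $Y=y(V)$ with $y(0)\le y(1)<y(2)$, and $E(Y_a)=E(Y\mid A=a)$.

Let the tap carry either $Z=1(V\ge1)$ or $Z=\zeta V$, where $\zeta$ is an independent fair coin. For both choices, $pr(Z=2\mid A=a)$ does not depend on $a$, and

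$$2\delta=pr(Z=1\mid A=1)-pr(Z=1\mid A=0)>0.$$

Put $D_a=E(Y\mid A=a,Z=0)-E(Y\mid A=a,Z=1)$. Then

$$S_1-E(Y_1)=\delta D_1,\qquad S_0-E(Y_0)=-\delta D_0.$$

For the first choice, both $D_a$ are negative. For the second, both tend to $y(2)-y(1)>0$ as $\theta\to1$.

*Case 4: alternative (ii) of Lemma 1 holds.* The colliders $C_1,\dots,C_r$ divide the path into sections with sources $T_0,\dots,T_r$, where $A=T_0$ and $Y=T_r$. The set $X$ reveals exactly the values of the colliders. For a collider with input bits $s$ and $t$, use one of two equations.

* Type I: $C=t$ or $C=1+s$, each with probability $1/2$. The $2\times2$ matrices $pr(C=c\mid s,t)$ have determinants $0,1/4,0$ for $c=0,1,2$.
* Type II: $C=st$. The determinants are $-1,0$ for $c=0,1$.

At $C_1$, first replace $s$ by a noisy copy. This preserves the signs of the determinants and ensures that $0<pr(A=1\mid X)<1$.

Given $X$, the probability table of $(A,Y)$ is proportional to the product of the $r$ matrices. Its covariance therefore has the sign of the product of their determinants. Use type I at $C_1,\dots,C_{r-1}$. The conditional covariances are then all non-negative or all non-positive, according to the type used at $C_r$, and one of them is non-zero. Apply (6).

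### A.6. Proof of theorem 3

To check (a), delete the edges out of $X$. Allow edges into $L$ to be traversed in both directions, and other edges only forwards. A node $C\in L$ is a collider on an $A$-open path exactly when there are two disjoint routes, avoiding $C$, from its parents to $A$ and to $Y$. This is a maximum flow problem.

For (b), fix a source other than $A$. Grow the two halves of a trek outside $X$, always advancing the topologically earlier unfinished end to a child not occupied by the other end (Perl and Shiloach, 1978). This rule produces exactly the pairs of halves that share only the source. A state consists of two nodes and the accumulated sign, so a trek that is not positive can be found in polynomial time.

A trek with a prescribed source and tapped node, together with a tap to a prescribed member of $X$, consists of at most four directed paths that are disjoint apart from their prescribed ends. For a fixed number of paths this problem is polynomial on acyclic graphs (Fortune et al., 1980). Conditions (c) and (d) are reachability problems, with the sign recorded for (c). The criterion is thus polynomial, and the existence problem is in NP.

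For hardness we reduce from 3-SAT. In a clause whose three literals have the same polarity, replace one literal by an equivalent literal of the opposite polarity, using a new variable and two clauses of length two. Every clause can then be written $z\vee\neg z'\vee\ell$, where one of the first two literals may be absent.

For each literal $\ell$ create a measured node $Q_\ell$. Below, each bullet is a new unmeasured node, and each $B,B',C,C'$ is a new measured node. For each variable $z$ add

$$A\leftarrow Q_z\leftarrow\bullet\overset{-}{\to}Q_{\neg z}\to Y,\qquad A\leftarrow\bullet\to C\leftarrow\bullet\to C'\leftarrow\bullet\to Y,$$

with edges $C\to Q_{\neg z}$ and $C'\to Q_z$. For each clause add

$$A\leftarrow B\leftarrow\bullet\to C\leftarrow\bullet\to B'\to Y,$$

with edges $Q_z\to B$, $Q_{\neg z'}\to B'$ and $C\to Q_{\neg\ell}$. If one of the first two literals is absent, omit $B$ or $B'$ and join the bullet directly to $A$ or $Y$. All edges not marked negative are positive.

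Suppose that $X$ satisfies the criterion, and call $\ell$ true when $Q_\ell\in L$. By (b), at least one of $z$ and $\neg z$ is true. By (a), they are not both true. If all literals of a clause were false, its nodes $B,B'$ would be outside $X$ and its node $C$ would be in $L$, contrary to (a). The formula is therefore satisfiable.

Conversely, take a satisfying assignment. Let $X$ consist of the $Q_\ell$ for true $\ell$, together with their neighbours of types $B,B',C,C'$. Every node of $L\setminus X$ is then parentless. A collider on an $A$-open path must be in $X$ and have two parents outside $X$, so it is of type $C$ or $C'$.

If this collider belongs to a clause, then $\ell$ is false, so $B$ or $B'$ is in $X$. The path must pass through that node, which cannot be a collider and therefore blocks it. If the collider is the node $C$ of a variable, then $C'\notin L$. One side of the path goes directly to $A$. The other enters $C'$ and is directed from there on, but $Y$ is not a descendant of $C'$. The case of $C'$ is symmetric. Thus (a) holds.

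A trek between $A$ and $Y$ that avoids $X$ has no tapped node other than its source. It has no negative edge, since it would otherwise contain both $Q_z$ and $Q_{\neg z}$. Thus (b) holds. Conditions (c) and (d) are vacuous because $A$ has no children.
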